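# Certifiable Feature Importance: Sharp Distribution-Free and Causal Bounds Beyond the Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An importance score supports a scientific claim only to the extent that a finite sample can show the score to be large. We determine this extent exactly, for bounded or categorical responses and for confidence bounds that must hold whenever the joint law has a density and the other features are continuous. Nothing can be certified of ablation. Of marginal contribution feature importance one can certify exactly the bivariate association, and of Shapley importance with $p$ features, $1/p$ times that. Ultra-marginal feature importance, minimized over its optimal preprocessings, behaves differently. Its certifiable part is a new score $V$, which can exceed the bivariate association by an arbitrarily large factor. For every joint law, $V$ is also the sharp lower bound on the contribution of common ancestors over all acyclic structural causal models, and the largest normalized score satisfying the elimination and redundancy invariance axioms. For a categorical feature and response, we prove that a redundancy-invariant score that is uniformly continuous in total variation can be certified in full exactly when it satisfies elimination. For binary responses, we give an explicit confidence bound that needs one fitted model.

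## 1 INTRODUCTION

A scientist who reports that a feature is important would like the report to survive two objections. The first is statistical: the score may come from a poorly fitted model or an unlucky sample. The second is causal: the feature may help prediction while having no causal connection to the response. Bivariate association answers both objections, but it ignores interactions. Multivariate scores such as ablation, Shapley additive global importance (SAGE) (Covert et al., 2020) and marginal contribution feature importance (MCI) (Catav et al., 2021) see interactions, but are exposed to both.

Janssen, Guan and Robeva (2023) introduced ultra-marginal feature importance (UMFI) to address the causal objection. UMFI first makes the other features independent of the feature of interest, and then measures the gain from adding that feature. They proposed three axioms and verified them under Gaussian or related assumptions. They left open whether a method can satisfy the axioms in general, and they asked for confidence intervals and for a decomposition into interaction effects. Their causal guarantee concerns whether a score is zero, and says nothing about its size.

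This paper determines how much importance survives both objections. Let $\nu$ denote predictive power, $F$ the feature set and $X$ the feature of interest. Throughout, the response is bounded or categorical. The answer is

$$V=\min_{S\perp X}\ \nu(S,F)-\nu(S),$$

where $S$ ranges over all random variables independent of $X$, whether observed or not. Three different questions lead to this number.

* **Axiomatic.** $V$ is the largest score that satisfies elimination and redundancy invariance and does not exceed ablation on a feature independent of the others.
* **Causal.** $V$ is the smallest contribution that the common ancestors of $X$ and the response can make in a structural causal model reproducing the data. No graph, faithfulness or causal sufficiency is assumed.
* **Statistical.** Over laws with a density in which the other features are continuous, $V$ is exactly the part of UMFI that a distribution-free confidence bound can certify. Here UMFI is minimized over its optimal preprocessings.

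We solve the statistical problem for the other scores as well.

| Score | Ablation | SAGE | MCI | UMFI |
|---|---|---|---|---|
| Certifiable part | $0$ | $\nu(X)/p$ | $\nu(X)$ | $V$ |

Thus UMFI is the only one of these four scores whose interaction content can be established without further assumptions.

Section 2 gives the axioms and defines certification. Section 3 contains the theorems and an algorithm. Section 4 works out examples, and Section 5 discusses limitations. Supporting proofs are in the Supplement.

### Related Work

Shah and Peters (2020) proved that conditional independence has no nontrivial test when the conditioning variable is continuous. Our result for ablation is essentially theirs, and we borrow their idea of hiding information in low-order digits. What is new is the exact value that remains certifiable when it is not zero. Building one-sided bounds from semicontinuous functionals goes back to Donoho (1988); see Boeken et al. (2026) for a recent topological theory of testability. The preprint arXiv:2612.43029 contains a minimax lower bound for estimating Shapley importance under an unknown input law. Existing intervals for population importance rely on convergence rates for the fitted models (Williamson and Feng, 2020) or on knowledge of the feature distribution (Zhang and Janson, 2020).

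Janzing et al. (2024) and Gao and Zhao (2024) measure causal importance through the noise variables of a given graph. We use a quantity of that type and bound it without the graph. Steudel and Ay (2015) infer the existence of common ancestors from information inequalities. Harel et al. (2022) and Wilming et al. (2023) show how standard scores reward features that are independent of the response.

Gurushankar et al. (2022) optimize over independent representations computed from the features. We allow latent ones, in the spirit of intrinsic information (Maurer and Wolf, 1999) and squashed entanglement (Christandl and Winter, 2004). Our formula for binary responses is a relaxation of the Wasserstein barycenter problems in fair regression (Chzhen et al., 2020) and counterfactual inference (Balakrishnan et al., 2023). Partial identification bounds that stay valid under a wrong model appear in Ji et al. (2023).

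## 2 AXIOMS FOR CERTIFYING IMPORTANCE

### 2.1 Background and Notation

Let $F=\{x_1,\dots,x_p\}$ be real-valued features. We write $X$ for the feature of interest and $Z$ for the vector of the others. The response $Y$ takes values in a compact convex set $K\subset\mathbb R^d$, and a categorical response is coded by unit vectors. Fix a continuous convex function $\Phi$ on $K$. The predictive power of a random variable $S$ is

$$\nu(S)=\mathbb E\,\Phi(\mathbb E[Y\mid S])-\Phi(\mathbb EY).\tag{1}$$

The choice $\Phi(y)=y^2$ gives explained variance. For categorical $Y$, the choice $\sum_c y_c\log y_c$ gives the mutual information $I(Y;S)$, and $\max_c y_c$ gives the gain in accuracy. By Jensen's inequality, $\nu(S)\le\nu(S,S')\le\nu(Y)$. Auxiliary variables take values in standard Borel spaces and may live on an extension of the probability space.

A *score* assigns a number $T(F)\in[0,\infty]$ to the joint law $P$ of $(F,Y)$ and the feature $X$. We also write it as $T(P)$. Three standard scores are built from the gains $\nu(A,X)-\nu(A)$ over subsets $A\subseteq F\setminus\{X\}$:

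* Ablation is the gain for $A=F\setminus\{X\}$.
* MCI is the largest gain.
* SAGE is the Shapley average of the gains, in which $A=\emptyset$ has weight $1/p$.

Janssen et al. call $S$ an *optimal preprocessing* if it is a function of $F$, is independent of $X$, and loses no information. We read the last condition as $Y\perp F\mid(S,X)$, which is equivalent to theirs when $I(Y;F)<\infty$. The value of UMFI depends on which $S$ is used. A lower bound that holds for every choice is a lower bound for

$$U=\inf\{\nu(S,X)-\nu(S): S\text{ is an optimal preprocessing}\},\tag{2}$$

where $\inf\emptyset=\infty$. Our statements about UMFI refer to $U$.

A *structural causal model* $C$ consists of a finite directed acyclic graph in which each vertex is a function of its parents and its own noise $\epsilon_v$. The noises are independent. The vertices include the features, the response and any number of hidden variables. Let $\mathrm{An}(\cdot)$ denote ancestors, counting each vertex as its own ancestor, and put $\mathcal A=\mathrm{An}(X)\cap\mathrm{An}(Y)$. Then $X$ is *blood related* to $Y$ exactly when $\mathcal A\neq\emptyset$. We measure the strength of the relation by

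$$\Gamma_C=\nu\big(\epsilon_{\mathrm{An}(F)}\big)-\nu\big(\epsilon_{\mathrm{An}(F)\setminus\mathcal A}\big).\tag{3}$$

This is the predictive power lost when the common ancestors are deleted from the independent sources of the features. For explained variance it is an unnormalized total Sobol' index.

### 2.2 Axioms

The first three axioms are those of Janssen et al. (2023).

1. **Elimination.** If $X\in F\subseteq F^+$, then $T(F)\le T(F^+)$.
2. **Invariance under redundant information and symmetry under duplication (IRI & SD).** Adding a function of $F$ to $F$ does not change the score of $X$. Features that are bijective functions of one another have equal scores.
3. **Blood relation.** $T(F)>0$ if and only if $X$ is blood related to $Y$.

These axioms are unchanged when $T$ is rescaled, so a fourth is needed to fix the units.

4. **Calibration.** If $X\perp Z$, then $T(F)\le\nu(F)-\nu(Z)$.

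Calibration is mild. Ablation and $U$ satisfy it. For mutual information, MCI and SAGE satisfy it too, by supermodularity under independence (Janssen et al., Theorem A.3). The score $U$ also satisfies IRI, because the set of optimal preprocessings does not change when a function of $F$ is added.

We often use IRI in the following form. If $F$ and $F'$ both contain $X$ and each is almost surely a function of the other, then $T(F)=T(F\cup F')=T(F')$.

### 2.3 Certification

Call a law *regular* if $p\ge2$ and $(X,Z,Y)$ has a density with respect to $P_X\otimes\mathrm{Leb}\otimes P_Y$. The variables $X$ and $Y$ may be discrete or continuous. Fix $p$ and a level $\alpha\in(0,1)$. A *lower confidence bound* for $T$ is a sequence of possibly randomized statistics $L_n$, computed from $n$ independent observations, such that

$$P^n\big(L_n\le T(P)\big)\ge1-\alpha\qquad\text{for every }n\text{ and every regular }P.$$

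**Definition 1.** A functional $T^\circ$ is the *certifiable part* of $T$ if

1. every lower confidence bound for $T$ is also a lower confidence bound for $T^\circ$, and
2. some lower confidence bound for $T$ converges in probability to $T^\circ(P)$ at every regular $P$.

The first condition says that no procedure, at any sample size, exceeds $T^\circ$ with probability above $\alpha$. The second says that $T^\circ$ can be reached. Together they determine $T^\circ$ uniquely on regular laws.

## 3 CERTIFIABLE FEATURE IMPORTANCE

**Definition 2.** The *certifiable importance* of $X\in F$ is

$$V(F)=\inf_{S\perp X}\ \nu(S,F)-\nu(S),\tag{4}$$

where the infimum is over all variables $S$ that can be coupled with $(F,Y)$ so as to be independent of $X$.

For an optimal preprocessing, $\nu(S,F)=\nu(S,X)$. Hence $V\le U$. The difference is that $S$ no longer has to be computable from the features.

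**Theorem 3.1.** *Let $\nu$ be as in (1), and let the law of $(F,Y)$ be arbitrary.*

*(i) $V$ satisfies elimination, IRI & SD and calibration. Every score $T$ satisfying elimination, IRI and calibration obeys $T\le V$. If $X$ is not blood related to $Y$, then $V=0$. If $Y$ is categorical, $\Phi$ is strictly convex and the causal model is faithful, then $V$ satisfies the blood relation axiom.*

*(ii) $V=\min_C\Gamma_C$, where $C$ ranges over all structural causal models that generate the law of $(F,Y)$. The minimum is attained by a model in which $X$ has no parents.*

*(iii) There is a lower confidence bound for $V$ that is valid, and converges in probability to $V$, under every law. If $T$ satisfies IRI and calibration, then every lower confidence bound for $T$ is also one for $V$ on regular laws. In particular, $V$ is the certifiable part of $U$.*

*Proof.* By Lemma A.1, the infimum (4) is attained by a $K$-valued variable $B$ with $\mathbb E[Y\mid B]=B$. We build a causal model $C^*$ around it.

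Draw $X$, $B$ and a uniform variable $\eta$ independently, and put $H=(B,\eta)$. Generate $Z$ as a function of $(X,H)$ with conditional law $P(Z\mid X,B)$. Generate $Y$ from $P(Y\mid B,F)$ with fresh noise. Then $(B,F,Y)$ has its original law, $\nu(X,H)=\nu(B,F)$ and $\nu(H)\ge\nu(B)$. Since $H$ is itself admissible in (4),

$$V=\nu(X,H)-\nu(H),\qquad H\perp X,\qquad F\text{ is a function of }(X,H).\tag{5}$$

**(i) Axioms.** Enlarging $F$ increases $\nu(S,F)$ for every $S$, which gives elimination. The value of (4) depends on the features only through $\sigma(X)$ and $\sigma(F)$, which gives IRI & SD. If $X\perp Z$, the choice $S=Z$ gives calibration.

Now let $T$ satisfy elimination, IRI and calibration, and treat the coordinates of $H$ as features. Applying the three axioms in turn, and then (5),

$$T(F)\le T(F\cup H)=T(\{X\}\cup H)\le\nu(X,H)-\nu(H)=V(F).$$

If $X$ is not blood related to $Y$, the two are functions of disjoint sets of noises and so are independent. The choice $S=Y$ then gives $V=0$.

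Conversely, suppose that $V=0$ and $\Phi$ is strictly convex. Equality in Jensen's inequality gives $\mathbb E[Y\mid B,F]=B$. Hence $\mathbb E[Y\mid X]=\mathbb E[B\mid X]=\mathbb EY$. For categorical $Y$ this means $X\perp Y$, and under faithfulness $X$ is then not blood related to $Y$.

**(ii) Causal bound.** Let $C$ generate the data. Put

$$\mathcal N=\mathrm{An}(F)\setminus\mathrm{An}(X),\qquad \mathcal D=\mathrm{An}(X)\setminus\mathrm{An}(Y),$$

so that $\mathrm{An}(F)\setminus\mathcal A=\mathcal N\cup\mathcal D$. Take $S=\epsilon_{\mathcal N}$, which is independent of $X$.

The pair $(S,F)$ is a function of $\epsilon_{\mathrm{An}(F)}$, so $\nu(S,F)\le\nu(\epsilon_{\mathrm{An}(F)})$. The set $\mathcal D$ is disjoint from $\mathcal N\cup\mathrm{An}(Y)$, so $\epsilon_{\mathcal D}\perp(S,Y)$ and $\nu(\epsilon_{\mathcal N\cup\mathcal D})=\nu(S)$. Therefore $V\le\Gamma_C$.

In $C^*$, the roots are $X$ and $H$, the other features have constant noises, and we take $X$ to be a parent of $Y$. So $\mathcal A=\{X\}$, and $\Gamma_{C^*}=V$ by (5).

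**(iii) Certification.** By Lemma A.1, $V$ is lower semicontinuous under weak convergence. Lemma A.2 then supplies a valid and consistent bound. It is also a bound for $U$, because $V\le U$.

Let $T$ satisfy IRI and calibration, and let the law be regular. By Lemma B.2, every lower confidence bound for $T$ is one for $\inf T(F^+)$, where the infimum is over regular extensions $F^+\supseteq F$. It remains to show that this infimum is at most $V$.

Partition $K$ into finitely many Borel sets of diameter at most $1/j$, and let $B_j$ be the integer label of the set containing $B$. Let $W$ be $B_j$ plus independent uniform noise on $(0,1)$. Then $W\perp X$, and $F^+=F\cup\{W\}$ is regular.

Let $R$ be the conditional rank of $Z$ given $(X,W)$, as defined in Supplement A. Then $(W,R)\perp X$, and $\{X,W,R\}$ determines and is determined by $F^+$. By IRI and calibration,

$$T(F^+)\le\nu(F,W)-\nu(W,R)\le\nu(F,B)-\nu(B_j).$$

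Finally, $\mathbb E[Y\mid B_j]=\mathbb E[B\mid B_j]$ is within $1/j$ of $B$. So the right side tends to $\nu(F,B)-\nu(B)=V$. ∎

Parts (ii) and (iii) together give a quantitative form of the blood relation axiom. The statement $\Gamma_C\ge L_n$ holds with probability $1-\alpha$ in every structural causal model. The model $C^*$ shows that no statement of this kind can improve on $V$, even if $X$ is known to be randomized.

For explained variance, Hoeffding's decomposition of $\mathbb E[Y\mid X,H]$ in (5) gives

$$V=\nu(X)+\text{(variance of the }X\text{–}H\text{ interaction)}.$$

So $V$ is the main effect plus the smallest interaction that an independent background variable generating $F$ with $X$ can leave. For mutual information, $V=\min_{S\perp X} I(Y;F\mid S)\ge I(X;Y)$.

The subset-based scores retain no such interaction term.

**Theorem 3.2.** *The certifiable parts of ablation, SAGE and MCI are $0$, $\nu(X)/p$ and $\nu(X)$, respectively.*

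*Proof.* Each score is at least the stated value, by the term $A=\emptyset$ and the nonnegativity of the gains. The functional $\nu(X)$ is weakly lower semicontinuous by Lemma A.1. Hence Lemma A.2 gives the second condition of Definition 1.

For the first condition, fix a regular $P$ and $\delta>0$. Choose a quantization $\hat Y\in\{0,\dots,N-1\}$ of $Y$ with $\nu(Y)-\nu(\hat Y)\le\delta$. Replace each coordinate of $Z$ by

$$Z_j^{(r)}=\frac1r\Big(\lfloor rZ_j\rfloor+\frac{\hat Y+\{rZ_j\}}{N}\Big),$$

where $\{\cdot\}$ is the fractional part. Let $Q_r$ be the law of $(X,Z^{(r)},Y)$.

Each new coordinate determines $\hat Y$. Under $Q_r$, every gain with $A\neq\emptyset$ is therefore at most $\delta$, while $\nu(X)$ is unchanged. So each score is at most its stated value plus $\delta$.

Each coordinate moves by at most $1/r$, so $Q_r\to P$ weakly. For fixed $(x,y)$, the map $z\mapsto z^{(r)}$ is injective and piecewise affine with Jacobian $N^{-(p-1)}$. Put $\lambda=P_X\otimes\mathrm{Leb}\otimes P_Y$. The preimage of a set $E$ then has $\lambda$-measure at most $N^{p-1}\lambda(E)$. Since $P\ll\lambda$, the laws $Q_r$ are regular and uniformly absolutely continuous with respect to $\lambda$. Apply Lemma B.1 and let $\delta\downarrow0$. ∎

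The next theorem shows that the agreement between the axiomatic and statistical answers is a general fact. It is proved in Supplement C.

**Theorem 3.3.** *Restrict attention to laws in which $X$ and $Y$ take values in fixed finite sets. Let $T$ satisfy IRI and, for each $p$, be finite and uniformly continuous in total variation on regular laws. Then the certifiable part of $T$ is*

$$T^\circ(F)=\inf\{T(F^+):F^+\supseteq F\text{ is a regular extension}\}.\tag{6}$$

*In particular, $T$ is its own certifiable part for every $p$ if and only if it satisfies the elimination axiom on regular laws.*

The bound in Theorem 3.1(iii) is not meant for computation. For a binary response there is an explicit one.

Let $Y\in\{0,1\}$ and $m=\mathbb E[Y\mid F]$. Let $\bar X$ be a function of $X$ with $k$ values, such as a binning, and let $\pi_x=P(\bar X=x)$. Write $\bar V$ for the certifiable importance of $\bar X$ in $F\cup\{\bar X\}$. Let $b_x(t)$ be the integral over $(0,t)$ of the quantile function of $m$ given $\bar X=x$.

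Let $\mathcal C$ be the set of convex functions on $[0,1]$ that vanish at $0$ and have slopes in $[0,1]$. Define

$$\mathcal E(\pi,b)=\inf_\ell\int_0^1\Big[\sum_x\pi_x\Phi(\ell_x'(t))-\Phi\Big(\sum_x\pi_x\ell_x'(t)\Big)\Big]dt,\tag{7}$$

where the infimum is over $\ell_x\in\mathcal C$ with $\ell_x\le b_x$ and $\ell_x(1)=b_x(1)$.

**Algorithm 1: A lower confidence bound for a binary response**

1. On a separate training sample, fit any model $\hat m(F)$ and choose the bins $\bar X$.
2. Take $n$ new observations. Let $n_x$ be the number in bin $x$, and put $\hat\pi_x=n_x/n$. Sort each bin by increasing $\hat m$, breaking ties at random.
3. In each nonempty bin, let $\hat c_x(j/n_x)$ be the sum of the first $j$ responses divided by $n_x$, and interpolate linearly. Let $\hat b_x$ be the greatest convex minorant of $\hat c_x$.
4. Return $L_n=\mathcal E(\hat\pi,\hat b)-\varepsilon_n$, where $\varepsilon_n=10\sqrt{k\log(8k/\alpha)/n}$.

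**Theorem 3.4.** *Let $Y$ be binary, and let the law of $(F,Y)$ be otherwise arbitrary.*

*(i) $\bar V=\mathcal E(\pi,b)\le V$. Moreover, $\bar V\to V$ along any sequence of binnings with $\bar X\to X$ in probability.*

*(ii) Suppose that $\Phi$ is 1-Lipschitz on $[0,1]$. Conditionally on the training sample, with probability at least $1-\alpha$,*

$$\bar V-6\,\mathbb E|\hat m-m|-2\varepsilon_n\ \le\ L_n\ \le\ \bar V.$$

The proof is in Supplement D. Part (ii) covers explained variance, with $\Phi(y)=y^2-y$, and accuracy, with $\Phi(y)=\max(y,1-y)$. A poor model makes the bound conservative but never invalid. The number of features enters only through the error of the model.

## 4 EXAMPLES

In this section $Y$ is binary and $\nu$ is explained variance. All values are exact calculations.

### 4.1 Nonlinear Interactions

Let $X$ be a fair bit, and let $Z$ be an independent continuous exposure. Suppose that $P(Y=1\mid F)=Xg(Z)$, so that the exposure acts only when $X=1$.

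Here $b_0=0$, which forces $\ell_0=0$ in (7). The best choice of $\ell_1$ is $b_1$, by the convex order facts in Supplement D. Hence $V=\frac14\mathbb Eg^2$. Ablation has the same value, and $V\le U\le$ ablation. This gives the following table.

| Score | Value | Certifiable part |
|---|---|---|
| Ablation | $\frac14\mathbb Eg^2$ | $0$ |
| SAGE | $\frac18\big(\mathbb Eg^2+(\mathbb Eg)^2\big)$ | $\frac18(\mathbb Eg)^2$ |
| MCI | $\frac14\mathbb Eg^2$ | $\frac14(\mathbb Eg)^2$ |
| UMFI | $\frac14\mathbb Eg^2$ | $\frac14\mathbb Eg^2$ |

If $g$ is the indicator of an event of probability $\delta$, then $V=\nu(X)/\delta$. So $V$ can exceed the bivariate association by any factor.

If the exposure is replaced in $F$ by irrelevant noise, the law of $(X,Y)$ stays the same but $V$ falls to $\nu(X)$. Thus $V$ does use the other features.

### 4.2 Blood Relation

Let $X\sim\mathrm{Bernoulli}(\delta)$, a fair bit $Y$ and $N\sim\mathcal N(0,1)$ be independent. Put $Z=(2Y-1)X+N$. The graph is $X\to Z\leftarrow Y$, so $X$ is not blood related to $Y$ and $V=0$.

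Here $m=\frac12+\frac12X\tanh Z$. Hence $\nu(F)=c\delta/4$, where $c=\mathbb E\tanh^2(1+N)$. For any function $S$ of $F$ that is independent of $X$,

$$\big|\mathbb E[Y\mid S]-\tfrac12\big|\le\tfrac12P(X=1\mid S)=\delta/2.$$

It follows that $U\ge(1-\delta/c)\,\nu(F)$. For small $\delta$, every optimal preprocessing gives $X$ nearly all the predictive power, and none of it is certifiable.

### 4.3 Computational Complexity

Algorithm 1 uses the same fitted model for all $p$ features. For each feature it needs a sort, a convex minorant in each bin, and the solution of (7).

For explained variance, the integrand of (7) is the variance of the slopes, which is a convex function of them. Replace each $\ell_x$ by its linear interpolant at the knots of all the $\hat b_x$. This preserves feasibility and, by Jensen's inequality, does not increase the objective. So (7) is a convex quadratic program with $O(kn)$ variables.

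## 5 CONCLUSION

We determined how much of four importance scores can be certified without assumptions beyond regularity. Ablation, SAGE and MCI reduce to multiples of the bivariate association. UMFI reduces to $V$, which is also the sharp causal lower bound and the largest calibrated score allowed by elimination and IRI.

The results have several limitations. First, they assume a bounded or categorical response. The impossibility statements also use rapidly oscillating laws, so smoothness assumptions can allow more to be certified.

Second, $V$ is only a lower bound on causal importance. It vanishes whenever $X\perp Y$, as in a balanced exclusive-or. By Theorem 3.1, no score satisfying IRI and calibration can certify such an interaction on regular laws. For mutual information, the strong functional representation lemma of Li and El Gamal (2018) gives an $S\perp X$ with $H(Y\mid S)\le I+\log_2(I+1)+4$ bits, where $I=I(X;Y)$. This is therefore an upper bound on $V$. Li (2026) gives a sharper form of that lemma.

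Third, Theorem 3.3 is proved only for categorical $X$ and $Y$, and Algorithm 1 only for binary $Y$. The constant in $\varepsilon_n$ is conservative, and we have not tested the algorithm on data. Efficient bounds for regression and for many classes are the natural next step.

## A Semicontinuity and confidence bounds

We use the following standard construction. Suppose that the conditional law of a random vector $Z$ given $W$ is almost surely atomless. Map $Z$ into the real line by a Borel injection, taken to be the identity if $Z$ is scalar, and apply the conditional distribution function given $W$. The result $R$ is uniform on $[0,1]$ and independent of $W$, and $Z=\psi(W,R)$ almost surely for some measurable $\psi$. We call $R$ the *conditional rank* of $Z$ given $W$.

**Lemma A.1.** *The functionals $V$ and $\nu(X)$ are lower semicontinuous under weak convergence of the law of $(F,Y)$. The infimum (4) is attained by a $K$-valued $B$ with $\mathbb E[Y\mid B]=B$.*

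*Proof.* Let $P_n\to P$ weakly, and pass to a subsequence along which $V(P_n)$ tends to its lower limit. Under $P_n$, choose $S_n\perp X$ within $1/n$ of the infimum. Put $B_n=\mathbb E[Y\mid S_n]$ and $M_n=\mathbb E[Y\mid S_n,F]$.

The laws of $(B_n,M_n,F,Y)$ are tight, so a further subsequence converges to the law of some $(B,M,F,Y)$. In the limit, $(F,Y)\sim P$ and $B\perp X$. For bounded continuous $h$, the identities

$$\mathbb E[(Y-B_n)h(B_n)]=0,\qquad\mathbb E[(Y-M_n)h(B_n,F)]=0$$

pass to the limit, because $K$ is compact. Hence $\mathbb E[Y\mid B]=B$ and $\mathbb E[Y\mid B,F]=\mathbb E[M\mid B,F]$. By Jensen's inequality,

$$V(P)\le\nu(B,F)-\nu(B)\le\mathbb E\Phi(M)-\mathbb E\Phi(B)=\liminf_n V(P_n).$$

Taking $P_n=P$ proves attainment. For $\nu(X)$, repeat the argument with $S_n$ constant and $X$ in place of $F$. ∎

**Lemma A.2.** *Let $T$ be finite, nonnegative and weakly lower semicontinuous on a class $\mathcal Q$ of laws on $\mathbb R^p\times K$. Then some $L_n$ satisfies $P^n(L_n\le T(P))\ge1-\alpha$ and $L_n\to T(P)$ in probability, for every $P\in\mathcal Q$.*

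*Proof.* Take a countable convergence-determining family of continuous functions $h_j$ with values in $[0,1]$. Then $d(P,Q)=\sum_{j\ge1}2^{-j}|Ph_j-Qh_j|$ metrizes weak convergence. The empirical law satisfies $\mathbb E\,d(\hat P_n,P)\le1/(2\sqrt n)$. Put $\rho_n=n^{-1/4}/\alpha$ and

$$L_n=\inf\{T(Q):Q\in\mathcal Q,\ d(Q,\hat P_n)<\rho_n\}.$$

Each set $\{L_n<t\}$ is open in the sample space, so $L_n$ is measurable.

By Markov's inequality, $d(\hat P_n,P)<\rho_n$ except with probability at most $\alpha n^{-1/4}/2$. On that event,

$$\inf\{T(Q):Q\in\mathcal Q,\ d(Q,P)<2\rho_n\}\le L_n\le T(P).$$

The left side tends to $T(P)$ by lower semicontinuity. ∎

## B Laws that a sample cannot distinguish

**Lemma B.1.** *Let $Q_r\to P$ weakly on a Euclidean space. Suppose that the $Q_r$ are uniformly absolutely continuous with respect to a locally finite Borel measure $\lambda$. Then $Q_r^n(E)\to P^n(E)$ for every $n$ and every Borel set $E$. Consequently, if a statistic satisfies $Q_r^n(L_n>t)\le\alpha$ for all $r$, then $P^n(L_n>t)\le\alpha$.*

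*Proof.* Fix $\delta>0$. The density of $Q_r$ exceeds $M$ only on a set of $\lambda$-measure at most $1/M$. For large $M$, this set has $Q_r$-mass at most $\delta$, uniformly in $r$. Hence $Q_r^n(E')\le n\delta+M^n\lambda^n(E')$ for every Borel set $E'$.

Choose a closed $E_0\subseteq E$ with $M^n\lambda^n(E\setminus E_0)\le\delta$. Since $Q_r^n\to P^n$ weakly, the portmanteau theorem gives

$$\limsup_rQ_r^n(E)\le P^n(E_0)+(n+1)\delta\le P^n(E)+(n+1)\delta.$$

Let $\delta\downarrow0$, and apply the same bound to the complement of $E$. Convergence on all Borel sets implies convergence of integrals of bounded measurable functions, which covers randomized statistics. ∎

**Lemma B.2.** *Let $T$ satisfy IRI, and define $T^\circ$ on regular laws by (6). Then every lower confidence bound for $T$ is one for $T^\circ$. No finiteness assumption on $X$ or $Y$ is needed.*

*Proof.* Let $F^+=(X,Z,W)$ be a regular extension of $F$. We recode $F^+$ as a set of $p$ features that a sample cannot tell from $F$.

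Let $R$ be the conditional rank of $Z$ given $X$, so that $Z=\psi(X,R)$. Take a Borel injection $e$ from the range of $(R,W)$ into $[0,1)$. Let $R_r$ be the conditional rank, given $X$, of the scalar

$$\lceil rR\rceil+e(R,W).$$

This scalar determines $R$, so it is conditionally atomless. Three facts follow.

* The pair $(X,R_r)$ has the same law as $(X,R)$.
* The pair $(X,R_r)$ determines and is determined by $F^+$.
* We have $|R_r-R|\le1/r$. Indeed, $P(\lceil rR\rceil\le j\mid X)=j/r$, so $R_r$ lies in the same interval $[(j-1)/r,j/r]$ as $R$.

Put $F_r=(X,\psi(X,R_r))$, and let $Q_r$ be the law of $(F_r,Y)$. By the first fact, $F_r$ determines $R_r$ almost surely. By the second fact and IRI, $T(Q_r)=T(F^+)$.

Regularity implies that the law of $(F^+,Y)$ is absolutely continuous with respect to $P_{F^+}\otimes P_Y$. For every $r$, the map $(F^+,Y)\mapsto(X,R_r,Y)$ sends this product measure to $\lambda=P_X\otimes\mathrm{Unif}\otimes P_Y$. So the laws of $(X,R_r,Y)$ are uniformly absolutely continuous with respect to $\lambda$. In particular $Q_r\ll P_F\otimes P_Y$, so $Q_r$ is regular. By the third fact, the laws of $(X,R_r,Y)$ converge weakly to that of $(X,R,Y)$.

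Let $L_n$ be a lower confidence bound for $T$. Then $Q_r^n(L_n>T(F^+))\le\alpha$ for all $r$. Through the fixed map $\psi$, we may regard $L_n$ as a statistic of the triples $(X,R,Y)$. Lemma B.1 then gives $P^n(L_n>T(F^+))\le\alpha$. Finally, let $T(F^+)$ decrease to $T^\circ(F)$. ∎

## C Proof of Theorem 3.3

When $X$ and $Y$ are finite-valued, a law is regular exactly when $Z$ has a Lebesgue density. The construction in Lemma B.2 preserves the law of $(X,Y)$, so it stays in the restricted class. This gives the first condition of Definition 1. Since $T^\circ\le T$, Lemma A.2 gives the second condition once we show that $T^\circ$ is weakly lower semicontinuous on regular laws.

Let $D$ be the integer label of the cell containing $Z$, in a partition into finitely many dyadic cubes and their complement. For a regular $P$, let $P^D$ be the law with the same features in which $Y$ is drawn from $P(Y\mid X,D)$. By martingale convergence, $P^D\to P$ in total variation along nested partitions that generate the Borel sets.

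**Step 1: independent noise does not change $T$.** Let $N$ be a uniform variable independent of $(F,Y)$. Under $P^D$, the conditional rank $N'$ of $Z$ given $(X,D)$ is independent of $(X,D,Y)$. Let $N''$ be the rank of the pair $(N',N)$.

The feature set $F$ is equivalent to $\{X,D,N'\}$, and $F\cup\{N\}$ is equivalent to $\{X,D,N''\}$. These two sets have the same joint law with $Y$. By IRI, $T(F\cup\{N\})=T(F)$ under $P^D$. By continuity, the same holds under $P$.

**Step 2: semicontinuity.** Let regular laws $P_n$ converge weakly to a regular law $P$. Fix $\delta>0$. Choose $D$ so that $P^D$ is close enough to $P$ for the following to hold: any two regular laws with $p+1$ features at that distance or less have scores within $\delta$.

Take a regular extension $F_n^+$ of $P_n$ with $T(F_n^+)\le T^\circ(P_n)+1/n$. Let $R$ be the conditional rank, given $(X,D)$, of its features other than $X$. Let $G_n$ be the law of $(X,D+R,Y)$. By IRI, $T(G_n)=T(F_n^+)$.

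Let $\kappa_n$ be the conditional law of $R$ given $(X,D,Y)$, taken to be uniform on null cells. It has a Lebesgue density. Adjoin a feature $R$ to both $P$ and $P^D$ by drawing it from $\kappa_n$. This gives regular laws $P^+$ and $P^{D+}$, whose distance is at most that between $P$ and $P^D$. Hence

$$T^\circ(P)\le T(P^+)\le T(P^{D+})+\delta.$$

Let $G_n'$ be the law of $(X,D+R,Y)$ under $P^{D+}$. Under $P^{D+}$ we have $Z\perp(R,Y)\mid(X,D)$, so the conditional rank of $Z$ given $(X,D)$ is independent noise. By IRI and Step 1, $T(P^{D+})=T(G_n')$.

The laws $G_n$ and $G_n'$ arise by applying the same kernel to the laws of $(X,D,Y)$ under $P_n$ and under $P$. Cell boundaries are $P$-null, so the distance between these finite laws tends to zero. By uniform continuity, $T(G_n')-T(G_n)\to0$. Therefore

$$T^\circ(P)\le\liminf_nT^\circ(P_n)+\delta.$$

Letting $\delta\downarrow0$ proves semicontinuity. The last claim of the theorem holds because $T^\circ=T$ says precisely that $T(F)\le T(F^+)$ for all regular $F\subseteq F^+$. ∎

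## D Proof of Theorem 3.4

We use two standard facts about variables with values in $[0,1]$.

First, the integrated quantile function of $M$ at $t$ is the minimum of $\mathbb E[M\mathbf 1_E]$ over randomized events $E$ of probability $t$.

Second, the following are equivalent (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 3.A):

* $\mathbb E\phi(m)\le\mathbb E\phi(M)$ for all continuous convex $\phi$.
* The integrated quantile function of $M$ lies below that of $m$, with equality at $t=1$.
* The two laws have a coupling with $\mathbb E[M\mid m]=m$.

**(i) The formula.** Apply (5) to $\bar X$, and define the function $M_x=\mathbb E[Y\mid\bar X=x,H]$ of $H$. Since $H\perp\bar X$,

$$\bar V=\sum_x\pi_x\mathbb E\Phi(M_x)-\mathbb E\Phi\Big(\sum_x\pi_xM_x\Big).$$

Let $\ell_x$ be the integrated quantile function of $M_x$. Given $\bar X=x$, we have $m=\mathbb E[M_x\mid F]$, so $\ell$ is feasible in (7).

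By the first fact, the integrated quantile function of $\sum_x\pi_xM_x$ lies above $\sum_x\pi_x\ell_x$, with equality at $1$. By the second,

$$\mathbb E\Phi\Big(\sum_x\pi_xM_x\Big)\le\int_0^1\Phi\Big(\sum_x\pi_x\ell_x'\Big)dt.$$

Hence $\bar V\ge\mathcal E(\pi,b)$.

Conversely, let $\ell$ be feasible. Draw $\bar X$ and an independent uniform variable $S$, and put $M=\ell'_{\bar X}(S)$. Then draw, in order:

1. $m$ given $(\bar X,M)$, from a coupling with $\mathbb E[M\mid\bar X,m]=m$ in which $(\bar X,m)$ has its true law;
2. $F$ from its true conditional law given $(\bar X,m)$;
3. $Y\sim\mathrm{Bernoulli}(M)$.

Then $F$ has its true law, and $\mathbb E[Y\mid F]=\mathbb E[M\mid\bar X,m]=m$. Since $Y$ is binary, $(F,Y)$ has law $P$. Also $\mathbb E[Y\mid S,F]=M$ and $\mathbb E[Y\mid S]=\sum_x\pi_x\ell_x'(S)$. So $\nu(S,F)-\nu(S)$ equals the integral in (7), and $\bar V\le\mathcal E(\pi,b)$.

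Any $S$ independent of $X$ is independent of $\bar X$, so $\bar V\le V$. If $\bar X\to X$ in probability, then $(\bar X,F,Y)\to(X,F,Y)$ weakly. Lemma A.1 then gives $\bar V\to V$.

**(ii) The confidence bound.** We first prove that, for $b_x,\tilde b_x\in\mathcal C$,

$$|\mathcal E(\pi,b)-\mathcal E(\pi,\tilde b)|\le6\sum_x\pi_x\|b_x-\tilde b_x\|_\infty,\qquad|\mathcal E(\pi,b)-\mathcal E(\tilde\pi,b)|\le\|\pi-\tilde\pi\|_1.\tag{8}$$

For the second inequality, note that $\Phi$ is 1-Lipschitz on $[0,1]$. So each of the two terms in the integrand of (7) changes by at most $\frac12\|\pi-\tilde\pi\|_1$.

For the first, put $\delta_x=\|b_x-\tilde b_x\|_\infty$. If $\ell$ is feasible for $b$, then

$$\tilde\ell_x(t)=\max\{\ell_x(t)-\delta_x,\ 0,\ t-1+\tilde b_x(1)\}$$

is feasible for $\tilde b$, and $\|\tilde\ell_x-\ell_x\|_\infty\le\delta_x$.

Now take any $f,\tilde f\in\mathcal C$, and put $\Delta=f-\tilde f$. By convexity,

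$$\int_0^1\big(\Phi(f')-\Phi(\tilde f')\big)dt\le\int_0^1 g\,\Delta'\,dt,$$

where $g$ is a subgradient of $\Phi$ at $f'$. The function $g$ is nondecreasing with values in $[-1,1]$, so it is an average of step functions $\operatorname{sign}(t-s)$. Each step function contributes $\Delta(1)-2\Delta(s)\le3\|\Delta\|_\infty$. By symmetry, the left side is at most $3\|\Delta\|_\infty$ in absolute value. Apply this to each $\ell_x$ and to $\sum_x\pi_x\ell_x$, and then exchange the roles of $b$ and $\tilde b$. This proves (8).

*Model error.* Let $\xi$ be the population rank of $\hat m(F)$ within its bin, with ties broken at random. Then $\xi$ is uniform given $\bar X$. Define

$$c_x(t)=\mathbb E[Y\mathbf 1\{\xi\le t\}\mid\bar X=x],$$

and let $b_x^*\in\mathcal C$ be its greatest convex minorant.

Work conditionally on $\bar X=x$. The event $E=\{\xi\le t\}$ minimizes $\mathbb E[\hat m\mathbf 1_E]$ among events of probability $t$. Let $E^*$ be an event of probability $t$ minimizing $\mathbb E[m\mathbf 1_{E^*}]$. Then

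$$0\le c_x(t)-b_x(t)=\mathbb E[m(\mathbf 1_E-\mathbf 1_{E^*})]\le\mathbb E[(m-\hat m)(\mathbf 1_E-\mathbf 1_{E^*})]\le\mathbb E|m-\hat m|.$$

So $b_x\le b_x^*\le c_x$, with equality at $1$. Raising the curves enlarges the feasible set of (7). Together with (8), this gives

$$\bar V-6\,\mathbb E|\hat m-m|\le\mathcal E(\pi,b^*)\le\bar V.\tag{9}$$

*Sampling error.* Put $\Lambda=\log(8k/\alpha)$, and condition on the bin labels. In bin $x$, consider two empirical distribution functions: that of $\xi$, and that of the variable equal to $\xi$ when $Y=1$ and to $2$ otherwise. On $[0,1]$ their expectations are $t$ and $c_x(t)$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation above $u$ by $2e^{-2n_xu^2}$. So with probability at least $1-\alpha/2$, both deviations are at most $u_x=\sqrt{\Lambda/(2n_x)}$ in every nonempty bin.

Let $\xi_{(j)}$ be the $j$th smallest rank in the bin, and let $t\in[(j-1)/n_x,\,j/n_x]$. Then $t$ and $\hat c_x(t)$ lie between the left and right limits at $\xi_{(j)}$ of the first and second empirical functions, respectively. Hence $|t-\xi_{(j)}|\le u_x$ and $|\hat c_x(t)-c_x(\xi_{(j)})|\le u_x$.

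Since $c_x$ is 1-Lipschitz, $\|\hat c_x-c_x\|_\infty\le2u_x$. Taking convex minorants does not increase uniform distance. By the Cauchy–Schwarz inequality,

$$\sum_x\hat\pi_x\|\hat b_x-b_x^*\|_\infty\le\sqrt{2k\Lambda/n}.$$

Hoeffding's inequality over the $2^k$ sets of bins gives $\|\hat\pi-\pi\|_1\le\sqrt{2k\Lambda/n}$, except with probability $2^ke^{-k\Lambda}\le\alpha/2$. On the intersection of the two events, (8) yields

$$|\mathcal E(\hat\pi,\hat b)-\mathcal E(\pi,b^*)|\le7\sqrt{2k\Lambda/n}\le\varepsilon_n.$$

Combining this with (9) proves the theorem. ∎
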